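\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sm}{\setminus}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\prob}[1]{\textsf{#1}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\inp}{\smallskip\makebox[1.3cm][l]{\em Input}}
\newcommand{\out}{\makebox[1.3cm][l]{\em Output}}

\title{Faster Deterministic Algorithms for\\ Delta-Separated Sparsity Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a deterministic algorithm that projects a real vector of length $n$ exactly onto the $k$-sparse $\Delta$-separated vectors in time $O(n\min\{\log\Delta,\log\log k\})$. The best previous deterministic bound, $O(n\log k)$, follows from work of Chi and Lian (2026). We also lower the cost of the simultaneous head and tail approximation of Bruhn and Schaudt (2017) from $O(\epsilon^{-2}n)$ to $O(n\log\log\epsilon^{-1})$.

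If every window of length $\Delta$ may hold $p$ spikes, we compute an exact projection in time $O(p^2n\log k)$, and a head and tail approximation in time $O(p^2n\log\epsilon^{-1})$. This removes a factor of $\Delta$ from the projection steps of signal recovery.
\end{abstract}

\section{Introduction}

Iterative recovery algorithms in compressed sensing repeatedly replace their current estimate by a nearby vector that belongs to the signal model. For structured models, this projection is a combinatorial optimization problem in its own right.

We consider the model that Hegde, Duarte and Cevher~\cite{HDC09} proposed for neuronal spike trains. A vector is \emph{$k$-sparse} if it has at most $k$ non-zero entries, and it is \emph{$\Delta$-separated} if the positions of these entries are pairwise at distance at least $\Delta$. The \emph{projection problem} asks, for $x\in\mathbb R^n$, for a $k$-sparse $\Delta$-separated vector $x^*$ that minimizes $\|x-x^*\|_2^2$.

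Approximate projections come with two kinds of guarantee~\cite{HIS14}. Suppose that an algorithm obtains a $k$-sparse $\Delta$-separated vector $\hat x$ by setting some entries of $x$ to zero. It is a \emph{$(1-\epsilon)$-head approximation} if always $\|\hat x\|_2^2\ge(1-\epsilon)\|x^*\|_2^2$, and a \emph{$(1+\epsilon)$-tail approximation} if always $\|x-\hat x\|_2^2\le(1+\epsilon)\|x-x^*\|_2^2$. The main theorem of Bruhn and Schaudt~\cite{BS17} provides both guarantees in time $O(\epsilon^{-2}n)$.

An exact projection can be found by linear programming~\cite{HDC09}, or by dynamic programming in time $O(kn)$~\cite{FMN15,BS17}. For entries of $\gamma$ bits, M\k{a}dry, Mitrovi\'c and Schmidt~\cite{MMS18} gave a randomized algorithm with running time $O(n(\gamma+\log n))$, and a deterministic one that is slower by logarithmic factors. They also record an observation of Backurs and Tzamos: the problem reduces to finding a shortest path with a prescribed number of edges in a Monge graph. Chi and Lian~\cite{CL26} recently solved that path problem in time $O(n\log k)$, improving on~\cite{AST94,Sch98}. To our knowledge, this gives the best deterministic bound so far for exact projection of real vectors.

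We improve both the exact and the approximate bound. Throughout, $0<\epsilon\le1$ and
\[
N=\min\{n,k\Delta\},
\]
and a logarithm in a running time is understood to be at least $1$.

\begin{theorem}\label{thm:exact}
The $\Delta$-separated sparsity projection problem can be solved exactly and deterministically in time
\[
O\bigl(n+N\min\{\log\Delta,\log\log k\}\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:apx}
There is a deterministic $(1-\epsilon)$-head and $(1+\epsilon)$-tail approximation for this problem with running time
\[
O\bigl(n+N\min\{\log\Delta,\log\log\epsilon^{-1}\}\bigr).
\]
\end{theorem}

In particular, exact projection takes deterministic linear time if $\Delta$ is bounded or if $k\Delta\le n/\log\log n$. We do not achieve linear time for all parameters: a factor of $\log\log k$ remains in the worst case.

Recovery algorithms also project onto a larger model, in which any $\Delta$ consecutive positions may contain up to $p$ non-zero entries. For $p=2$, Bruhn and Schaudt give an exact algorithm with running time $O(k\Delta n)$ and a head approximation with running time $O(\epsilon^{-2}\Delta n)$. For larger $p$ they rely on linear programming, and their tail approximation is confined to $p=1$. Our third theorem covers every $p$.

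\begin{theorem}\label{thm:spikes}
In the model with $p$ spikes, an exact projection can be computed deterministically in time $O(n+p^2N\log k)$. A $(1-\epsilon)$-head and $(1+\epsilon)$-tail approximation can be computed deterministically in time $O(n+p^2N\log\epsilon^{-1})$.
\end{theorem}

\medskip
Like~\cite{MMS18}, we search for the Lagrange multiplier of the sparsity constraint. The outer loop of our search is the pairwise merging of blocks due to Chi and Lian~\cite{CL26}. It has logarithmically many rounds, and each of their rounds takes linear time and handles explicit paths. We reorganize a round so that it needs only the values of a few Lagrangian subproblems. For this we use the method of Eisner and Severance~\cite{ES76}, and a selection step in the spirit of Frederickson and Johnson~\cite{FJ82}. In this form the search extends to $p$ spikes. More importantly, for one spike almost all rounds can then be carried out in \emph{sublinear} time, because the subproblems are longest path problems in a grid.

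The tools for this speed-up are known. Matrices of boundary distances were used for grids by Apostolico et al.~\cite{AALM90} and for planar graphs by Fakcharoenphol and Rao~\cite{FR06}. Italiano et al.~\cite{INSW11} applied them to pieces of polylogarithmic size to compute minimum cuts in time $O(n\log\log n)$. Frederickson~\cite{Fre91} showed, for trees, how a parametric search can make its own later tests cheaper. Our approximation algorithm adapts the shifting argument and the simple $2$-approximation of~\cite{BS17}.

\section{A combinatorial optimization formulation}

A \emph{window} is a set of $\Delta$ consecutive integers. We call a set of integers \emph{separated} if it has at most $p$ elements in every window.\footnote{The definition in~\cite{BS17} is written with $\Delta-1$ consecutive integers. We use $\Delta$, so that $p=1$ gives the $\Delta$-separated vectors. Since $\Delta$ is arbitrary, both conventions are covered.} After squaring the entries of the input, projection becomes the following problem, where $[n]=\{1,\dots,n\}$ and $x(I)=\sum_{i\in I}x_i$.

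\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\prob{$p$-Spikes Separated Sparsity}\\[4pt]
\makebox[1.6cm][l]{\em Instance} Weights $x\in\mathbb R^n_{\ge0}$ and positive integers $k$, $\Delta$, $p$.\\
\makebox[1.6cm][l]{\em Task} Maximize $x(I)$ over all separated $I\subseteq[n]$ with $|I|\le k$.
\end{minipage}}
\medskip

We may assume that $p\le\Delta\le n$. We write $\opt$ for the optimal value. To treat all $p$ together, put
\[
\tau(L)=\begin{cases}\min\{\log\Delta,\log L\}&\text{if }p=1,\\ p^2L&\text{if }p\ge2.\end{cases}
\]
The rest of the paper establishes two lemmas. All algorithms are deterministic.

\begin{lemma}\label{lem:exact}
An optimal solution can be found in time $O(n+N\tau(\log k))$.
\end{lemma}

\begin{lemma}\label{lem:apx}
In time $O(n+N\tau(\log\epsilon^{-1}))$ one can find a feasible solution $I$ with
\[
x(I)\ge\opt-\epsilon\min\{\opt,\;x([n])-\opt\}.
\]
\end{lemma}

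The two terms in the minimum give the head and the tail guarantee, respectively. Theorems~\ref{thm:exact}, \ref{thm:apx} and~\ref{thm:spikes} therefore follow.

\section{Preliminaries}

As in~\cite{BS17,CL26}, an arithmetic operation or a comparison costs one step. We use linear time selection~\cite{BFPRT73} without further mention. An \emph{interval} is a possibly empty set of consecutive integers, such as $(u,v]=\{u+1,\dots,v\}$. The intervals $((t-1)\Delta,t\Delta]$ are the \emph{rows}. We pad $x$ with zeros whenever convenient, and we always remove indices of weight zero from the output.

For an interval $X\subseteq[n]$, let $\opt(X,j)$ be the largest weight of a separated subset of $X$ with at most $j$ elements. The \emph{gains} of $X$ are the non-negative numbers
\[
q_j(X)=\opt(X,j)-\opt(X,j-1),\qquad j=1,2,\dots.
\]
We always count gains with multiplicity.

Our structural arguments rest on an uncrossing step. For a finite set $I$, let $y_I(t)$ be the number of its elements that are at most $t$.

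\begin{lemma}\label{lem:exchange}
Let $I,J$ be finite separated sets, and let $s\le s'$ be integers. Let $z(t)$ be the point of $[s,s']$ closest to $y_I(t)-y_J(t)$. Then there are separated sets $I',J'$ whose indicator functions are
\[
\ind_{I'}(t)=\ind_I(t)-z(t)+z(t-1),\qquad \ind_{J'}(t)=\ind_J(t)+z(t)-z(t-1).
\]
\end{lemma}
\begin{proof}
Let $u<v$, and put $a=|I\cap(u,v]|$ and $b=|J\cap(u,v]|$. Taking the closest point of $[s,s']$ preserves order and does not increase distances. So $z(v)-z(u)$ lies between $0$ and $a-b$. Hence each of the two right-hand sides, summed over $t\in(u,v]$, lies between $a$ and $b$. For $v=u+1$ this shows that they are indicator functions. For $v=u+\Delta$ it shows that the sets are separated.
\end{proof}

Note that $\ind_{I'}+\ind_{J'}=\ind_I+\ind_J$, so total weight and total size are preserved. If $0\le h\le|I|-|J|$, then the choice $s=0$, $s'=h$ gives
\begin{equation}\label{eq:transfer}
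|I'|=|I|-h\quad\text{and}\quad|J'|=|J|+h.
\end{equation}

We recover the fact, proved in~\cite{BS17}, that the gains are non-increasing. Indeed, let $I$ attain $\opt(X,j+1)$ and let $J$ attain $\opt(X,j-1)$. Either both sets have at most $j$ elements, or we can achieve this by~\eqref{eq:transfer} with $h=1$. Thus $\opt(X,j+1)+\opt(X,j-1)\le2\opt(X,j)$.

For $\lambda\ge0$ define
\[
f_X(\lambda)=\max\{x(I)-\lambda|I|: I\subseteq X\text{ separated}\},
\]
and call the maximizers \emph{$\lambda$-optimal} for $X$. As the gains are non-increasing,
\begin{equation}\label{eq:f}
f_X(\lambda)=\max_{j\ge0}\bigl(\opt(X,j)-\lambda j\bigr)=\sum_{j\ge1}\max\{q_j(X)-\lambda,0\}.
\end{equation}
The smallest size of a $\lambda$-optimal set, and for $\lambda>0$ the largest size, are therefore
\[
c_X(\lambda)=|\{j:q_j(X)>\lambda\}|\quad\text{and}\quad\bar c_X(\lambda)=|\{j:q_j(X)\ge\lambda\}|.
\]
Call $\lambda>0$ \emph{generic} if it is not a gain of any interval in $[n]$. This excludes only finitely many values. For generic $\lambda$, all $\lambda$-optimal sets for $X$ have size $c_X(\lambda)$.

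The next lemma says that the size of such a set is determined locally, up to a small error. It plays the role of~\cite[Lemma~4.6]{CL26}.

\begin{lemma}\label{lem:local}
Let $Y\subseteq X$ be intervals, let $\lambda$ be generic, and let $I$ be $\lambda$-optimal for $X$. Then
\[
c_Y(\lambda)-2p\le|I\cap Y|\le c_Y(\lambda).
\]
\end{lemma}
\begin{proof}
Write $Y=(u,v]$, and let $J$ be $\lambda$-optimal for $Y$. Suppose that one of the inequalities fails. We will find separated sets $I'\subseteq X$ and $J'\subseteq Y$ with $\ind_{I'}+\ind_{J'}=\ind_I+\ind_J$ and $|J'|\ne|J|$. Then $I'$ and $J'$ must again be $\lambda$-optimal, which is impossible for generic $\lambda$.

Assume first that $|I\cap Y|>|J|$, and put $s=y_I(u)$. The difference $y_I(t)-y_J(t)$ is at most $s$ for $t\le u$, and at least $s+1$ for $t\ge v$. So Lemma~\ref{lem:exchange} with $s'=s+1$ changes $I$ and $J$ only inside $Y$, and yields $|J'|=|J|+1$.

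Assume next that $|J|>|I\cap Y|+2p$. The set $I_0=I\cap(u-\Delta,v+\Delta]$ has at most $|I\cap Y|+2p$ elements. Hence $y_J(t)-y_{I_0}(t)$ is at most $0$ for $t\le u$, and at least $1$ for $t\ge v$. Apply Lemma~\ref{lem:exchange} to $J$ and $I_0$, in this order, with $s=0$ and $s'=1$. The resulting sets $J'$ and $I_0'$ differ from $J$ and $I_0$ only inside $Y$, and $|J'|=|J|-1$. Put $I'=I_0'\cup(I\sm I_0)$. This set agrees with $I_0'$ on every window that meets $Y$, and with $I$ on every other window. It is therefore separated.
\end{proof}

Given $0\le\alpha<\beta$, we denote by
\[
m_X=c_X(\alpha)-\bar c_X(\beta)
\]
the number of gains of $X$ that lie strictly between $\alpha$ and $\beta$.

\begin{corollary}\label{cor:cut}
If $X$ is the disjoint union of intervals $Y_1,\dots,Y_b$, then for all $\lambda\ge0$
\begin{equation}\label{eq:cut}
\sum_{t=1}^bc_{Y_t}(\lambda)-2pb\le c_X(\lambda)\le\sum_{t=1}^bc_{Y_t}(\lambda).
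\end{equation}
Moreover, $|m_X-\sum_t m_{Y_t}|\le2pb$. In particular, $m_Y\le m_X+6p$ for every interval $Y\subseteq X$.
\end{corollary}
\begin{proof}
For generic $\lambda$, sum the inequalities of Lemma~\ref{lem:local}. Limits from the right extend~\eqref{eq:cut} to all $\lambda\ge0$. Limits from the left give the same inequalities for $\bar c$ when $\lambda>0$. Subtracting yields the second claim, and the last is the case $b=3$.
\end{proof}

We will use three published algorithms. All are deterministic, and they only add, subtract and compare the given numbers.
\begin{itemize}
\item Single-source shortest paths in a planar digraph with non-negative lengths can be computed in linear time~\cite{HKRS97}.
\item Suppose that an $a\times b$ matrix, with entries available in constant time, satisfies $M_{ij}+M_{i'j'}\ge M_{ij'}+M_{i'j}$ for all $i<i'$ and $j<j'$. Then the SMAWK algorithm~\cite{AKMSW87} finds all its column maxima in time $O(a+b)$.
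\item A plane digraph with $v$ vertices and non-negative lengths can be preprocessed in time $O(v\log v)$, so that the distance from any vertex on the outer face to any vertex is available in time $O(\log v)$. This is Klein's algorithm~\cite{Kle05}.
\end{itemize}
We apply Klein's algorithm to subgraphs of the square grid in which all horizontal arcs point the same way and have weight $0$, and all vertical arcs point the same way. There it also finds paths of \emph{maximum} weight. Indeed, all paths between two given vertices have the same number of vertical arcs, so we may give a vertical arc of weight $x_i$ the length $\max_jx_j-x_i$. Adding very long reverse arcs lets us detect when no path exists.

\section{Dynamic programming}

A \emph{query} consists of an interval $X$ and a number $\lambda\ge0$. The answer consists of $f_X(\lambda)$, $c_X(\lambda)$ and, if $\lambda>0$, also $\bar c_X(\lambda)$.

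The two counts are obtained by evaluating $f_X$ at $\lambda\pm\eta$ for a positive infinitesimal $\eta$, that is, by computing with lexicographically ordered pairs. This costs a constant factor, so we only ever explain how to evaluate $f_X$.

For $p=1$ we use the familiar recursion. Put $g(i)=0$ for $i<\min X$, and
\begin{equation}\label{eq:dp}
g(i)=\max\{g(i-1),\;g(i-\Delta)+x_i-\lambda\}\qquad\text{for }i\in X.
\end{equation}
Then $g(i)=f_{[\min X,i]}(\lambda)$. For general $p$ we use a flow formulation of interval scheduling, as in~\cite{AS87}.

\begin{lemma}\label{lem:query}
A query with $|X|\ge\Delta$ can be answered in time $O(p|X|)$. In the same time one finds a $\lambda$-optimal set of smallest size and, if $\lambda>0$, one of largest size.
\end{lemma}
\begin{proof}
Consider the network on the integers from $\min X-\Delta$ to $\max X$ with two kinds of arcs. The arcs $(i-1,i)$ have cost $0$ and infinite capacity. For $i\in X$, the arc $(i-\Delta,i)$ has cost $\lambda-x_i$ and capacity $1$. This last arc crosses the cut between $t-1$ and $t$ precisely when $i\in[t,t+\Delta-1]$. Hence the integral flows of value $p$ from the first to the last vertex correspond to the separated subsets of $X$, and their minimum cost is $-f_X(\lambda)$.

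The network is planar. To see this, place the vertices in order on a spiral, $\Delta$ to a turn, and draw the arcs $(i-\Delta,i)$ radially. At most $p$ successive shortest path computations give a flow of minimum cost. The first takes linear time because the network is acyclic. Each later one takes linear time by~\cite{HKRS97}, applied to the residual network with the usual non-negative reduced costs.
\end{proof}

Queries suffice to list gains, by the method of Eisner and Severance~\cite{ES76}.

\begin{lemma}\label{lem:list}
Given $0\le\alpha<\beta$, one can compute $\bar c_X(\beta)$ and the gains of $X$ in $(\alpha,\beta)$ with $O(m_X+1)$ queries on $X$ and $O(m_X+1)$ further time.
\end{lemma}
\begin{proof}
Query $\alpha$ and $\beta$. The answers determine $j=\bar c_X(\beta)$ and $j'=c_X(\alpha)$, and by~\eqref{eq:f} also $\opt(X,j)$ and $\opt(X,j')$. If $j=j'$, there is nothing to list. Otherwise the wanted gains have mean
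\[
\lambda=\frac{\opt(X,j')-\opt(X,j)}{j'-j}.
\]
Query $\lambda$, report it with multiplicity $\bar c_X(\lambda)-c_X(\lambda)$, and recurse on $(\alpha,\lambda)$ and $(\lambda,\beta)$, whose endpoints have now been queried. As $\lambda$ is the mean, each of these two ranges holds fewer than $m_X$ gains, and together they hold at most $m_X$. By induction, at most $2m_X-1$ means are queried.
\end{proof}

\section{Exact projection}

A \emph{block of level $\ell$} is an interval $((t-1)2^\ell\Delta,\,t2^\ell\Delta]$ in $[n]$. Let $L\ge1$. We say that an instance \emph{splits at level $L$} if $2^L\Delta$ divides $n$, and if every window that meets two blocks of level $L$ contains at most $p$ indices of positive weight. An instance with exactly $2^L$ rows splits at level $L$ trivially. The more general notion will serve the approximation algorithm.

For $\ell\le L$, let $b_\ell=n/(2^\ell\Delta)$ be the number of blocks of level $\ell$. Let $Q_\ell(j)$ be the $j$th largest among all gains of these blocks. Algorithm~\ref{alg:exact} uses these numbers to narrow down a range $[\alpha,\beta]$ that contains
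\[
\lambda^*=q_k([n]).
\]

\begin{algorithm}[ht]\caption{}\label{alg:exact}
\inp An instance that splits at level $L$.\\
\out An optimal solution.
\begin{algorithmic}[1]
\State Set $\alpha=0$ and $\beta=\max_ix_i$.
\For{$\ell=0,\dots,L$, as long as $\alpha<\beta$}
\State\label{line:list} For each block $X$ of level $\ell$, find $\bar c_X(\beta)$ and its gains in $(\alpha,\beta)$.
\State\label{line:update} Replace $\alpha$ by $\max\{\alpha,Q_\ell(k+2pb_\ell)\}$ and $\beta$ by $\min\{\beta,Q_\ell(k)\}$.
\EndFor
\State Find a $\beta$-optimal set $J$ for $[n]$ of smallest size. If $\beta=0$, return $J$.
\State Find a $\beta$-optimal set $I$ for $[n]$ of largest size.
\State\label{line:last} Return the set $J'$ given by~\eqref{eq:transfer} for $h=k-|J|$.
\end{algorithmic}
\end{algorithm}

We refer to one pass through the loop as \emph{round $\ell$}.

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:exact} maintains $\alpha\le\lambda^*\le\beta$ and returns an optimal solution.
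\end{lemma}
\begin{proof}
The invariant holds initially, since $\max_ix_i=q_1([n])$. Let $C(\lambda)$ be the sum of $c_X(\lambda)$ over all blocks $X$ of level $\ell$. By~\eqref{eq:cut},
\[
c_{[n]}(Q_\ell(k))\le C(Q_\ell(k))<k
\quad\text{and}\quad
C(\lambda^*)\le c_{[n]}(\lambda^*)+2pb_\ell<k+2pb_\ell.
\]
Thus $Q_\ell(k+2pb_\ell)\le\lambda^*\le Q_\ell(k)$, and the invariant is preserved.

Because the instance splits, a set of indices of positive weight is separated as soon as its part in each block of level $L$ is. Indices of weight zero are never needed, so $f_{[n]}$ is the sum of the functions $f_X$ of these blocks. Now~\eqref{eq:f} implies $Q_L(k)=\lambda^*$. Hence the loop ends with $\beta=\lambda^*$, whether or not it stops early. In particular $|J|=c_{[n]}(\lambda^*)<k$.

If $\beta=0$, then $J$ has maximum weight among all separated sets, and is optimal. Otherwise $|I|=\bar c_{[n]}(\lambda^*)\ge k$, so line~\ref{line:last} is valid. It yields a set $J'$ of size $k$. This set is $\beta$-optimal, because the exchange preserves total weight and total size. For every feasible $I^*$ we get
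\[
x(J')-\beta k\ge x(I^*)-\beta|I^*|\ge x(I^*)-\beta k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rounds}
At the start of round $\ell$, the blocks of level $\ell$ satisfy
\begin{equation}\label{eq:few}
\sum_Xm_X\le8pb_\ell.
\end{equation}
Line~\ref{line:list} can therefore be executed with $O(pb_\ell)$ queries on blocks of level $\ell$, which takes time $O(p^2n)$. All other lines together take time $O(pn)$.
\end{lemma}
\begin{proof}
A row has at most $p$ positive gains, which settles $\ell=0$. Let $\ell\ge1$. After the update in round $\ell-1$, fewer than $2pb_{\ell-1}=4pb_\ell$ gains of level $\ell-1$ lie in $(\alpha,\beta)$. By Corollary~\ref{cor:cut}, merging two blocks adds at most $4p$ to this count. This proves~\eqref{eq:few}. Lemma~\ref{lem:list} now bounds the number of queries, and Lemma~\ref{lem:query} answers each of them in time $O(pn/b_\ell)$.

For line~\ref{line:update}, put $C=\sum_X\bar c_X(\beta)$ and let $m$ be the number of listed gains. If $j\le C$, then $Q_\ell(j)\ge\beta$. If $j>C+m$, then $Q_\ell(j)\le\alpha$. In the remaining case, $Q_\ell(j)$ is the $(j-C)$th largest listed gain. Since $Q_\ell(k+2pb_\ell)\le\beta$ and $Q_\ell(k)\ge\alpha$, this information determines the update. It takes time $O(pb_\ell)$, and these terms sum to $O(pn)$. The last three lines take time $O(pn)$ by Lemma~\ref{lem:query}.
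\end{proof}

To make $L$ depend on $k$ rather than on $n$, we discard most rows in advance. For a row $R$, let $\sigma(R)$ be the sum of its $p$ largest weights.

\begin{lemma}\label{lem:reduce}
By setting weights to zero and deleting rows of zeros, any instance can be turned in time $O(n)$ into one with at most $8k+1$ rows, the same optimal value, and $\sum_R\sigma(R)\le8\opt$. Its feasible solutions give feasible solutions of the original instance of at least the same weight.
\end{lemma}
\begin{proof}
Order the indices by weight, breaking ties by position. Let $P$ consist of the $p$ heaviest indices of each row. If $|P|\le4k$, put $H=P$ and call no index light. Otherwise let $H$ consist of the $4k$ heaviest members of $P$, and call an index \emph{light} if it is lighter than all members of $H$.

Choose an optimal solution with as few light indices as possible. Suppose that it contains a light index $i$, and let $I$ be the rest of the solution. Call a row \emph{crowded} if it and its two neighbours together contain at least $p$ elements of $I$. There are at most $3(k-1)/p$ crowded rows, and they contain at most $3(k-1)$ members of $H$. Since $|H|=4k$, some $h\in H\sm I$ lies in a row that is not crowded. Then $I\cup\{h\}$ is an optimal solution with fewer light indices, a contradiction.

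We may thus set all light weights to zero without changing $\opt$. Afterwards $\sigma(R)=x(H\cap R)$ for every row $R$, so at most $4k$ rows are non-zero. Divide $H$ into four sets of size at most $k$, and divide each of these according to the parity of the row. The eight resulting sets are feasible, whence $x(H)\le8\opt$.

Finally, replace each maximal run of zero rows by a single zero row. This does not affect which sets of indices of positive weight are separated.
\end{proof}

We call the resulting instance \emph{reduced}. Its length is $O(N)$.

\section{Faster rounds for one spike}

In this section $p=1$. We give two implementations of line~\ref{line:list}, one for large $\Delta$ and one for small $\Delta$.

For large $\Delta$, we view $[n]$ as an array whose rows have length $\Delta$. Recursion~\eqref{eq:dp} then describes longest paths that move right and down, except that they may wrap around from the end of one row to the start of the next. We cut the array into tiles, none of which contains a wrap-around arc. Inside a tile, the best path between two given vertices does not depend on $\lambda$, and so can be computed once and for all.

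\begin{lemma}\label{lem:tiles}
Let $r$ be a power of two with $2\le r\le\Delta$, and suppose that $r\Delta$ divides $n$. After preprocessing in time $O(n\log r)$, a query on any block $X$ of level at least $\log_2r$ can be answered in time $O(|X|\log r/r)$.
\end{lemma}
\begin{proof}
Group the rows into bands of $r$ rows, and the columns into strips of between $r$ and $2r$ columns. A \emph{tile} is the intersection of a band with a strip. The block $X$ is a union of at most $|X|/r^2$ tiles.

Inside a tile, join each vertex $i$ from its left neighbour $i-1$ by an arc of weight $0$, and from its upper neighbour $i-\Delta$ by an arc of weight $x_i$, whenever these neighbours exist in the tile. The vertices on the top or left side are the \emph{entries} of the tile. Those on the bottom or right side are its \emph{exits}.

If $u$ reaches $v$ inside a tile, let $D(u,v)$ be the largest weight of a path from $u$ to $v$. All such paths have the same number $h(u,v)$ of vertical arcs. Put
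\[
D_\lambda(u,v)=D(u,v)-\lambda h(u,v).
\]
Klein's algorithm tabulates $D(u,v)$ for all entries $u$ and exits $v$ in time $O(r^2\log r)$ per tile. This takes time $O(n\log r)$ in total, and makes $D_\lambda(u,v)$ available in constant time for any $\lambda$.

Now consider~\eqref{eq:dp} for $X$ and $\lambda$. For an entry $u$, let $g_0(u)$ be the maximum of the following terms: $g(u-1)$ if $u$ is on the left side, and $g(u-\Delta)+x_u-\lambda$ if $u$ is on the top side. The values of $g$ used here belong to exits with smaller index, or are zero because the index precedes $X$. Unfolding~\eqref{eq:dp} inside a tile gives, for each of its exits $v$,
\begin{equation}\label{eq:tile}
g(v)=\max\{g_0(u)+D_\lambda(u,v): u\text{ is an entry that reaches }v\}.
\end{equation}

We cover the pairs $(u,v)$ that occur in~\eqref{eq:tile} by products $A\times B$. Here $A$ and $B$ are segments of the boundary of the tile, and every vertex of $A$ reaches every vertex of $B$. Two of the products are (top side)${}\times{}$(right side) and (left side)${}\times{}$(bottom side). Pairs from the left to the right side are covered recursively. For a single row, take its one pair. For a longer range of rows, take the product of the upper half on the left with the lower half on the right, and recurse on both halves. Pairs from the top to the bottom side are treated in the same way. The sum of $|A|+|B|$ over all products of a tile is $O(r\log r)$.

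In each product, $A$ and $B$ have at most an endpoint in common. We can therefore order them along the boundary so that, for $u$ before $u'$ in $A$ and $v$ before $v'$ in $B$, the cyclic order is $u,u',v',v$. By planarity, every $u$--$v'$ path meets every $u'$--$v$ path. Swapping their final parts at a common vertex shows that
\[
D_\lambda(u,v)+D_\lambda(u',v')\ge D_\lambda(u,v')+D_\lambda(u',v).
\]
Adding $g_0(u)$ to the row of each $u$ preserves this inequality. So once $g_0$ is known on $A$, SMAWK computes the contribution of $A\times B$ to~\eqref{eq:tile} in time $O(|A|+|B|)$.

Because of the wrap-around, we cannot finish one tile before starting the next. Instead we visit all entries and exits in $X$ in increasing order of their index, using a list prepared in advance. At an entry $u$, we compute $g_0(u)$. We then process every product $A\times B$ with $\max A=u$, updating a running maximum at each vertex of $B$. Every product with $v\in B$ has $\max A\le v$, since arcs increase the index. Hence the running maximum at an exit $v$ equals $g(v)$ when the visit to $v$ ends, which is before it is needed.

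The last index of $X$ is an exit, so we obtain $f_X(\lambda)$. The time is $O(r\log r)$ per tile.
\end{proof}

For small $\Delta$ we can afford to store, for a long block, all the ways in which it interacts with its neighbours. The point is that after a few rounds the range $(\alpha,\beta)$ is so narrow that these data are small.

\begin{lemma}\label{lem:tables}
For $p=1$, Algorithm~\ref{alg:exact} can be implemented in time $O(n\log\Delta)$, independently of $L$.
\end{lemma}
\begin{proof}
Put $\ell_0=\lceil2\log_2\Delta\rceil+1$, so that $2\Delta^2\le2^{\ell_0}<4\Delta^2$. By Lemma~\ref{lem:rounds}, the rounds $\ell<\ell_0$ take time $O(n\log\Delta)$.

In each round $\ell\ge\ell_0$ we compute a \emph{table} for every block $X=[s,t]$ of level $\ell$. For $0\le a,e<\Delta$, write $X^{a,e}=[s+a,t-e]$. The table contains the restrictions of the $\Delta^2$ convex functions $f_{X^{a,e}}$ to the current range $[\alpha,\beta]$, each as a sorted list of linear pieces. By~\eqref{eq:f} and Corollary~\ref{cor:cut}, each list has $O(m_X+1)$ pieces. The function $f_X=f_{X^{0,0}}$ provides everything that line~\ref{line:list} asks for. Its last slope is $-\bar c_X(\beta)$, its breakpoints are the gains in $(\alpha,\beta)$, and the changes of slope are their multiplicities.

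\smallskip\noindent
\emph{The tables of level $\ell_0$.}
Two runs of~\eqref{eq:dp} give
\[
j^-(i)=\bar c_{[s,i]}(\beta)\quad\text{and}\quad j^+(i)=c_{[s,i]}(\alpha)
\]
for all $i\in X$. For $i<s$, set both values to zero. By Corollary~\ref{cor:cut}, we have $j^+(i)-j^-(i)\le m_X+6$. Let $G$ be the digraph on the integer pairs $(i,j)$ with
\[
s-\Delta\le i\le t,\qquad j\ge0,\qquad j^-(i)-4\le j\le j^+(i)+4.
\]
It has an arc from $(i-1,j)$ to $(i,j)$ of weight $0$, and an arc from $(i-\Delta,j-1)$ to $(i,j)$ of weight $x_i$, whenever both ends exist. Drawing $(i,j)$ at the point $(i-j\Delta,j)$ exhibits $G$ as a subgraph of the square grid. The vertices $(s+a-\Delta,0)$ with $0\le a<\Delta$ lie on the lowest line, and so on the outer face.

Fix $a$ and $e$. Let $D_j$ be the largest weight of a path in $G$ from $(s+a-\Delta,0)$ to $(t-e,j)$, or $-\infty$ if there is none. We claim that
\begin{equation}\label{eq:unroll}
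f_{X^{a,e}}(\lambda)=\max_j\,(D_j-\lambda j)\qquad\text{for }\alpha\le\lambda\le\beta.
\end{equation}
The vertical arcs of such a path select a separated subset of $X^{a,e}$ of size $j$. So the left side is at least the right side.

For the converse, let $\lambda\in(\alpha,\beta)$ be generic, and let $I$ be $\lambda$-optimal for $X^{a,e}$. If we ignore the bounds on $j$, then $I$ is selected by a path all of whose vertices $(i,j)$ satisfy $j=y_I(i)$. We check that this path stays in $G$. For $i\ge s+a$, Lemma~\ref{lem:local} gives
\[
c_{[s+a,i]}(\lambda)-2\le j\le c_{[s+a,i]}(\lambda).
\]
The interval $[s,s+a-1]$ has at most one positive gain, so~\eqref{eq:cut} yields
\[
c_{[s,i]}(\lambda)-1\le c_{[s+a,i]}(\lambda)\le c_{[s,i]}(\lambda)+4.
\]
Hence $|j-c_{[s,i]}(\lambda)|\le4$. This also holds for $i<s+a$, where $j=0$ and $c_{[s,i]}(\lambda)\le1$. As $j^-(i)\le c_{[s,i]}(\lambda)\le j^+(i)$, the path lies in $G$. This proves~\eqref{eq:unroll} for generic $\lambda\in(\alpha,\beta)$, and continuity does the rest.

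The graph $G$ has $O(|X|(m_X+1))$ vertices, and $m_X\le|X|<4\Delta^3$. The table needs $O(\Delta^2(m_X+1))$ values $D_j$, where $\Delta^2\le|X|$. Klein's algorithm thus finds them all in time $O(|X|(m_X+1)\log\Delta)$. The lines in~\eqref{eq:unroll} come sorted by slope, so their upper envelope takes linear time. By~\eqref{eq:few}, all tables of level $\ell_0$ together take time $O(n\log\Delta)$.

\smallskip\noindent
\emph{The tables of level $\ell>\ell_0$.}
First restrict the tables of level $\ell-1$ to the current range. This takes time linear in their total size, which is $O(\Delta^2b_\ell)$ by~\eqref{eq:few}. Let $X$ consist of the blocks $Y$ and $Z$ of level $\ell-1$, in this order. Then
\begin{equation}\label{eq:merge}
f_{X^{a,e}}=\max_{0\le d<\Delta}\bigl(f_{Y^{a,d}}+f_{Z^{\Delta-1-d,e}}\bigr).
\end{equation}
Indeed, the two intervals on the right are at distance $\Delta$, so their separated subsets can be combined freely. Conversely, a separated set $I\subseteq X^{a,e}$ lies in their union for $d=\min\{\max Y-\max(I\cap Y),\,\Delta-1\}$, or for $d=\Delta-1$ if $I\cap Y$ is empty.

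Put $m=m_Y+m_Z+1$. Each sum in~\eqref{eq:merge} is obtained in time $O(m)$ by merging two lists, and is the maximum of the lines that extend its pieces. By~\eqref{eq:cut}, the counts $c_{Y^{a,d}}$ and $c_{Z^{\Delta-1-d,e}}$ differ from $c_Y$ and $c_Z$ by $O(1)$. So the slopes of all these lines lie in one range of $O(m)$ consecutive integers. We keep the highest line of each slope and form the upper envelope. This evaluates~\eqref{eq:merge} in time $O(\Delta m)$.

By~\eqref{eq:few}, round $\ell$ takes time $O(\Delta^3b_\ell)$. Finally,
\[
\sum_{\ell\ge\ell_0}\Delta^3b_\ell\le\frac{2\Delta^2n}{2^{\ell_0}}\le n.\qedhere
\]
\end{proof}

We now collect the running times, again for arbitrary $p$.

\begin{lemma}\label{lem:split}
An instance that splits at level $L$ can be solved optimally in time $O(n\tau(L))$.
\end{lemma}
\begin{proof}
For $p\ge2$ this follows from Lemmas~\ref{lem:correct} and~\ref{lem:rounds}. Let $p=1$, and let $r$ be the smallest power of two with $r\ge\max\{2,L\}$. Then $r\le2^L$, so $r\Delta$ divides $n$.

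If $\Delta<r$, Lemma~\ref{lem:tables} gives time $O(n\log\Delta)$. If $\Delta\ge r$, we run the first $\log_2r$ rounds in time $O(n)$ each, and use Lemma~\ref{lem:tiles} from then on. Each later round makes $O(b_\ell)$ queries on blocks of length $n/b_\ell$, and so takes time $O(n\log r/r)$. There are at most $r$ such rounds, for a total of $O(n\log r)$. In both cases the time is $O(n\min\{\log\Delta,\log r\})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Reduce the instance by Lemma~\ref{lem:reduce}, and pad it to $2^L$ rows with $L\ge1$ as small as possible. Its length is $O(N)$, it splits at level $L$, and $L=O(\log k)$. Apply Lemma~\ref{lem:split}.
\end{proof}

\section{Head and tail approximation}

To stop Algorithm~\ref{alg:exact} after $O(\log\epsilon^{-1})$ rounds, we make the instance split at a low level by giving up a little weight. Bruhn and Schaudt solve one subproblem for each of about $\epsilon^{-1}$ ways of cutting the instance. We bound the loss of each way in advance, and solve only one subproblem.

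In Algorithm~\ref{alg:apx}, the symbols $x$ and $n$ refer to the reduced instance from line~1 on. For a union $Z$ of rows, $\sigma(Z)$ is the sum of $\sigma(R)$ over these rows.

\begin{algorithm}[ht]\caption{}\label{alg:apx}
\inp An instance and a precision $\epsilon$.\\
\out A feasible solution.
\begin{algorithmic}[1]
\State Reduce the instance by Lemma~\ref{lem:reduce}, and set $L=\lceil\log_2(16/\epsilon)\rceil$.
\State\label{line:small} If there are at most $2^L$ rows, return an optimal solution.
\State Let $S$ consist of the $\min\{k,n\}$ heaviest indices.
\State Find a separated set $I_0\subseteq S$ of maximum weight.
\State For $0\le\nu<2^L$, let $Z_\nu$ be the union of the rows whose number is congruent to $\nu$ or $\nu+1$ modulo $2^L$.
\State Choose $\nu$ to minimize $e_\nu=\min\{\sigma(Z_\nu),\,x(Z_\nu\sm I_0)\}$.
\State Obtain $x'$ from $x$ by setting the weights in $Z_\nu\sm I_0$ to zero.
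\State\label{line:solve} Return an optimal solution for $x'$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loss}
The output of Algorithm~\ref{alg:apx} satisfies the inequality of Lemma~\ref{lem:apx}.
\end{lemma}
\begin{proof}
The reduction keeps $\opt$ and does not increase $x([n])$. So it suffices to consider the reduced instance, and we may assume that the algorithm passes line~\ref{line:small}. Let $I^*$ be an optimal solution, and put $T=x([n])-\opt$.

The set $I_0$ is the $2$-approximation of~\cite{BS17}, whose analysis works for every $p$. Since $x(S)\ge x(I^*)$, we have $x([n]\sm S)\le T$. Since $I^*\cap S$ is separated, we have $x(S\sm I_0)\le x(S\sm I^*)\le T$. Hence $x([n]\sm I_0)\le2T$.

Every row belongs to exactly two of the sets $Z_\nu$. With Lemma~\ref{lem:reduce} this gives
\[
\sum_\nu\sigma(Z_\nu)\le16\,\opt\quad\text{and}\quad\sum_\nu x(Z_\nu\sm I_0)\le4T.
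\]
The chosen $\nu$ therefore satisfies $e_\nu\le16\cdot2^{-L}\min\{\opt,T\}\le\epsilon\min\{\opt,T\}$.

In passing from $x$ to $x'$, the set $I^*$ loses at most $x(Z_\nu\sm I_0)$. It also loses at most $\sigma(Z_\nu)$, because it has at most $p$ elements in each row. The output $I$ thus has $x(I)\ge x'(I)\ge x'(I^*)\ge\opt-e_\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apx}]
It remains to bound the running time. The reduction takes time $O(n)$ and leaves an instance of length $O(N)$. In line~\ref{line:small} we pad to the next power of two rows, and Lemma~\ref{lem:split} gives time $O(N\tau(L))$.

Otherwise there are more than $2^L$ rows. We find $I_0$ in time $O(pN)$ by Lemma~\ref{lem:query}, as a $0$-optimal set of smallest size for the weights that agree with $x$ on $S$ and vanish elsewhere. All numbers $e_\nu$ are obtained from row sums in time $O(N)$.

For line~\ref{line:solve}, add fewer than $2^L$ zero rows at each end, so that the instance consists of whole blocks of level $L$ and each boundary between blocks separates an old row congruent to $\nu$ from one congruent to $\nu+1$. This at most triples the length. A window that meets two blocks lies in $Z_\nu$. All its indices of positive $x'$-weight belong to $I_0$, so there are at most $p$ of them. Hence the instance splits at level $L$, and Lemma~\ref{lem:split} solves it in time $O(N\tau(L))$. As $L=O(\log\epsilon^{-1})$, the lemma follows.
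\end{proof}

\section{Recovering $k$-sparse $\Delta$-separated signals}

To recover a signal $x$ from measurements $y=Ax+e$, Bruhn and Schaudt use the AM-IHT iteration of Hegde, Indyk and Schmidt~\cite{HIS14},
\[
x^{j+1}=\mathcal T\bigl(x^j+\mathcal H(A^{\mathsf T}(y-Ax^j))\bigr).
\]
Here $\mathcal T$ is a tail approximation for one spike and $\mathcal H$ is a head approximation for two spikes, both of fixed precision. If $\Lambda$ is the time for a multiplication by $A$ or $A^{\mathsf T}$, an iteration costs them $O(n\Delta+\Lambda)$, where the first term is due to $\mathcal H$. The convergence analysis uses $\mathcal T$ and $\mathcal H$ only through their guarantees. We may therefore substitute the algorithms of Theorems~\ref{thm:apx} and~\ref{thm:spikes}.

\begin{corollary}
An iteration of AM-IHT for $k$-sparse $\Delta$-separated signals can be carried out deterministically in time $O(n+\Lambda)$.
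\end{corollary}

The earlier recovery algorithm of~\cite{HDC09} needs exact projections for one and for two spikes. These now take time $O(n\log k)$, compared with $O(k\Delta n)$ for the dynamic programs of~\cite{BS17}.

\section{Future work}

The main remaining question is whether a deterministic algorithm can project exactly in linear time for all $k$ and $\Delta$. Bruhn and Schaudt suggested looking for a conditional lower bound. By Theorem~\ref{thm:exact}, such a bound can exceed $n$ by a factor of at most $O(\log\log k)$.

It would also be interesting to know whether the doubly logarithmic bounds hold for every fixed number of spikes. Algorithm~\ref{alg:exact} already works in that generality. What is missing is a way to carry out its later rounds in sublinear time when the subproblems concern $p$ paths rather than one.

\end{document}
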